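# On a rank proof of the formula for the optimal Receiver Operating Characteristic (ROC) curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification with a continuous feature vector, we revisit the theorem of Liu and Zhu [2022] that the Pareto frontier of the attainable pairs of false positive rate (FPR) and true positive rate (TPR) is the graph of an explicit continuous, strictly increasing and concave function. We give a short, self-contained proof. Feature vectors are sorted by the regression function, and ties are broken by their own coordinates. By symmetry, the resulting rank is uniform under the negative class. The optimal ROC curve is its distribution function under the positive class. The proof uses no randomized tests, no theorem on the range of an atomless measure, and no case distinction for ties. We also correct an algebraic slip in the published formula. The same construction yields the population ROC curves of the constrained, weighted and cutoff methods under correct model specification.

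## 1 Introduction

A binary classifier makes two kinds of error, and reducing one usually increases the other. Liu and Zhu [2022] define the *optimal ROC curve* as the set of attainable FPR-TPR pairs that no classifier improves upon. Their main result, Theorem 1, computes this curve over all measurable classifiers and establishes its shape. The regression function $\eta(X)=\mathbb P(Y=1\mid X)$ may have point masses anywhere in $[0,1]$, while the classifiers must be deterministic. Their proof first characterizes all solutions of the Neyman-Pearson problem. It then compares solutions at different levels, and selects a nested family of them to obtain continuity at zero.

The shortest earlier route that we know passes through randomized tests [Neyman and Pearson, 1933; Lehmann and Romano, 2005, Section 3.2]. Its main steps are these:

1. Construct a test of exact size, tossing a suitably biased coin if the threshold is a point mass.
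2. Apply the Neyman-Pearson inequality.
3. Mix tests to obtain concavity.
4. Prove continuity at zero, which concavity does not imply.
5. Remove the coin using the theorem of Sierpiński [1922] or Lyapunov [1940] on atomless measures.

Sacchetto and Gasparini [2018] derive the randomized curve for mutually absolutely continuous class distributions, quoting its shape from Cifarelli and Regazzini [1987]. Hajek and Kang [2022] describe it without that restriction. Duality with the Bayes risk [Reid and Williamson, 2011] can replace steps 3 and 4, but attainment by deterministic classifiers still has to be proved separately.

The proof given here keeps step 2 and replaces the other four with one observation: each of $n+1$ independent draws is equally likely to come last in a total order. This produces, all at once, a nested family of deterministic classifiers of every exact size. The curve is then a distribution function, so continuity at zero is automatic, and step 2 already gives concavity. Beyond elementary integration, we use only Fubini's theorem and the fact that a distribution on $[0,1]$ is determined by its moments.

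The ingredients have earlier sources. Ranking points by a function and breaking ties by position is the device of Ryff [1970] for rearrangements on an interval. Uniformity of ranks for general orders is proved, by other arguments, in Gnedin and Nitecki [2005, Lemma 5] and Gurevich and Vovk [2017, Theorem 4.3]. The latter also use lexicographic tie-breaking, with an auxiliary random number. The symmetry argument is the one commonly associated with the billiard table of Bayes [1763], and a related moment identity appears in Janson [2011, Section 3]. Our contribution is to combine these ideas into a direct proof of the whole theorem. None of the results just cited is used as an input.

Section 2 states the theorem and the construction. Section 3 gives consequences for three estimation methods, and Section 4 concludes. The proofs are in the supplementary material, where Lemma A1 and the first proof of Section B make up the entire proof of the main theorem.

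## 2 Optimal ROC curve over all measurable classifiers

Let $(X,Y)$ take values in $\mathbb R^p\times\{-1,1\}$, with $p^\pm=\mathbb P(Y=\pm1)\in(0,1)$. We assume that the law $\mathbb P_X$ of $X$ is continuous in the weakest sense, namely that it has no point masses. Fix a Borel version $\eta:\mathbb R^p\to[0,1]$ of the regression function. The laws $P_\pm$ of $X$ given $Y=\pm1$ satisfy

$$p^+\,dP_+=\eta\,d\mathbb P_X,\qquad p^-\,dP_-=(1-\eta)\,d\mathbb P_X. \tag{1}$$

We identify a classifier with the measurable set $R$ on which it predicts $1$. Its FPR-TPR pair is $(P_-(R),P_+(R))$, and we call such pairs *attainable*. A pair $(u,v)$ *dominates* a different pair $(u',v')$ if $u\le u'$ and $v\ge v'$.

**Definition 1** *(Optimal ROC curve [Liu and Zhu, 2022])* *The optimal ROC curve $\gamma(\mathcal H_a)$ over the class $\mathcal H_a$ of all measurable classifiers consists of the attainable pairs that no attainable pair dominates.*

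For $c,\alpha\in[0,1]$, put

$$G(c)=P_-(\eta>c),\qquad c(\alpha)=\inf\{c\in[0,1]:G(c)\le\alpha\},\qquad \bar\alpha=G(0)=1-\frac{\mathbb P(\eta(X)=0)}{p^-}.$$

This $c(\alpha)$ is the threshold of Liu and Zhu. Their condition $\mathbb E(1-\eta(X))(\mathbb I(\eta(X)>c)-\alpha)\le0$ says that $G(c)\le\alpha$. Their restriction to $c\le p^\star=\operatorname{ess\,sup}\eta(X)$ has no effect, because $G(p^\star)=0$.

We now define the rank. Write $x'\rhd x$, and say that $x'$ is *above* $x$, if $(\eta(x'),x'_1,\dots,x'_p)$ is lexicographically larger than $(\eta(x),x_1,\dots,x_p)$. This is a strict total order on $\mathbb R^p$. Set

$$U(x)=P_-\{x':x'\rhd x\},\qquad R_\alpha=\{x:U(x)\le\alpha\}. \tag{2}$$

The relation $\rhd$ is a Borel subset of $\mathbb R^p\times\mathbb R^p$, so $U$ is measurable by Fubini's theorem.

**Theorem 1** *The optimal ROC curve is $\gamma(\mathcal H_a)=\{(\alpha,s(\alpha)):0\le\alpha\le\bar\alpha\}$, where*

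$$s(\alpha)=\begin{cases}\mathbb P(\eta(X)=1)/p^+&\text{if }\alpha=0,\\[4pt] \dfrac{\mathbb E(\eta(X)-c(\alpha))_++\alpha p^-c(\alpha)}{p^+(1-c(\alpha))}&\text{if }0<\alpha\le\bar\alpha,\end{cases} \tag{3}$$

*and $z_+=\max(z,0)$. The function $s$ is continuous, strictly increasing and concave on $[0,\bar\alpha]$. Moreover, the nested classifiers $R_\alpha$ attain the pairs $(\alpha,s(\alpha))$.*

Formula (3) differs from the published one, which is false as printed. With $c=c(\alpha)$, $A=\mathbb E\,\eta(X)\mathbb I(\eta(X)>c)$ and $B=\mathbb P(\eta(X)>c)$, equation (2) of Liu and Zhu [2022] reads

$$\tilde s(\alpha)=\frac{B-\alpha p^--cA}{p^+(1-c)}\qquad(0<\alpha\le\bar\alpha).$$

If $Y$ is a fair coin independent of $X$, then $c(\alpha)=1/2$ and $\tilde s(\alpha)=-2\alpha$ for $0<\alpha<1$. Formula (3) gives the correct value $\alpha$.

In general, $\mathbb E(\eta(X)-c)_+=A-cB$ and $B-A=p^-G(c)$, so

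$$s(\alpha)-\tilde s(\alpha)=\frac{p^-(1+c)}{p^+(1-c)}\,\bigl(\alpha-G(c)\bigr).$$

The printed expression is therefore right exactly when $G(c(\alpha))=\alpha$. By Lemma A1, this holds whenever $\eta(X)$ has no mass at $c(\alpha)$. The slip is only algebraic: equation (S81) in their supplement, which treats the point masses, agrees with (3). All other assertions of their theorem are proved here unchanged.

## 3 Consequences for ROC curve estimation methods

This section recovers Theorems 2, 3 and 4 of Liu and Zhu [2022] from the same construction. None of them is needed for Theorem 1.

### 3.1 Neyman-Pearson classification

The constrained method solves

$$\text{maximize }P_+(R)\quad\text{subject to}\quad P_-(R)\le\alpha. \tag{4}$$

Choose any solution for each $\alpha\in[0,1]$, and let $\gamma_C(\mathcal H_a)$ be the set of resulting pairs.

**Theorem 2** *The set $R_\alpha$ solves (4). Up to $\mathbb P_X$-null sets, the only solution for $\alpha=0$ is $\{\eta=1\}$, and the solutions for $\alpha>0$ are exactly the sets $\{\eta>c(\alpha)\}\cup\mathcal N$ with $\mathcal N\subseteq\{\eta=c(\alpha)\}$ and*

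$$(1-c(\alpha))\,\mathbb P_X(\mathcal N)\le p^-\bigl(\alpha-G(c(\alpha))\bigr), \tag{5}$$

*where equality is required if $\alpha\le\bar\alpha$. Consequently,*

$$\gamma(\mathcal H_a)\subseteq\gamma_C(\mathcal H_a)\subseteq\gamma(\mathcal H_a)\cup\bigl((\bar\alpha,1]\times\{1\}\bigr).$$

### 3.2 Weighted method

Let $W=\{w\in[0,1]:\mathbb P(\eta(X)=w)=0\}$. Correct specification for the weighted method means that, for each class weight $w\in W$, the method returns $\{\eta>w\}$ up to a $\mathbb P_X$-null set. Nothing is required of the other weights. We write $c(\alpha-)$ for the left limit of the nonincreasing function $c$.

**Theorem 3** *The pairs of the classifiers $\{\eta>w\}$, $w\in W$, are exactly the points $(\alpha,s(\alpha))$ for which one of the following holds:*

*(a) $0<\alpha<\bar\alpha$, and either $s$ is not differentiable at $\alpha$ or $c(\alpha)\in W$;*

*(b) $\alpha=0$, and either $c(0)<1$ or $1\in W$;*

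*(c) $\alpha=\bar\alpha>0$, and either $c(\bar\alpha-)>0$ or $0\in W$.*

### 3.3 Cutoff method

Correct specification for the cutoff method means that its discriminant function is a strictly increasing transform of $\eta$.

**Theorem 4** *Suppose that $\eta(X)$ has no point masses and that $f(X)=M(\eta(X))$ almost surely, where $M:[0,1]\to\mathbb R$ is strictly increasing. Then the pairs of the classifiers $\{f>\delta\}$, $\delta\in\mathbb R$, form exactly $\gamma(\mathcal H_a)$.*

If $M$ is infinite at $0$ or $1$, as the logit is, the same proof applies once the cutoffs $\delta=\pm\infty$ are allowed.

## 4 Discussion

Ties in $\eta$ are the main source of difficulty in Theorem 1. Breaking them once, before any level $\alpha$ is chosen, removes the need to construct and compare boundary sets level by level. Continuity of $X$ is used only to ensure that independent draws are distinct. The argument therefore works on any standard Borel feature space without point masses, with a Borel injection into $\mathbb R$ as the tie-breaker. We have not revisited the results of Liu and Zhu on particular surrogate losses or on misspecified models.

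## References

T. Bayes. An essay towards solving a problem in the doctrine of chances. *Philos. Trans. Roy. Soc. London*, 53:370–418, 1763.

D. M. Cifarelli and E. Regazzini. On a general definition of concentration function. *Sankhyā B*, 49:307–319, 1987.

A. Gnedin and Z. Nitecki. Rank independence and rearrangements of random variables. arXiv:math/0505692, 2005.

Y. Gurevich and V. Vovk. Test statistics and p-values. arXiv:1702.02590, 2017.

B. Hajek and X. Kang. Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. arXiv:2202.01956, 2022.

S. Janson. Limits of interval orders and semiorders. arXiv:1104.1264, 2011.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

R. Liu and Y. Zhu. On the consistent estimation of optimal Receiver Operating Characteristic (ROC) curve. *Advances in Neural Information Processing Systems*, 35, 2022.

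A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR Ser. Mat.*, 4:465–478, 1940.

J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philos. Trans. Roy. Soc. London A*, 231:289–337, 1933.

M. D. Reid and R. C. Williamson. Information, divergence and risk for binary experiments. *J. Mach. Learn. Res.*, 12:731–817, 2011.

J. V. Ryff. Measure preserving transformations and rearrangements. *J. Math. Anal. Appl.*, 31:449–458, 1970.

L. Sacchetto and M. Gasparini. Proper likelihood ratio based ROC curves for general binary classification problems. arXiv:1809.00694, 2018.

W. Sierpiński. Sur les fonctions d'ensemble additives et continues. *Fund. Math.*, 3:240–246, 1922.

# Supplementary Material

## A Supporting Lemma

**Lemma A1.** *For every $\alpha\in[0,1]$,*

$$P_-(R_\alpha)=\alpha\qquad\text{and}\qquad\{\eta>c(\alpha)\}\subseteq R_\alpha\subseteq\{\eta\ge c(\alpha)\}.$$

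**Proof of Lemma A1.** Let $X_0,\dots,X_n$ be independent with law $P_-$. They are almost surely distinct, so exactly one of them is lowest in the order $\rhd$. Conditioning on $X_0$ and then using symmetry,

$$\mathbb E\,U(X_0)^n=\mathbb P(X_1\rhd X_0,\dots,X_n\rhd X_0)=\frac1{n+1}.$$

These are the moments of the uniform law on $[0,1]$. Since polynomials are dense in $C[0,1]$, the rank $U$ is uniform under $P_-$.

If $\eta(x)\le c$, every point of $\{\eta>c\}$ is above $x$. If $\eta(x)>c$, every point above $x$ lies in $\{\eta>c\}$. Hence

$$\eta(x)\le c\ \Rightarrow\ U(x)\ge G(c),\qquad\qquad \eta(x)>c\ \Rightarrow\ U(x)\le G(c). \tag{A1}$$

If $\eta(x)>c(\alpha)$, then some $c<\eta(x)$ has $G(c)\le\alpha$, so $U(x)\le\alpha$. If $U(x)\le\alpha$, then $G(\eta(x))\le\alpha$, so $\eta(x)\ge c(\alpha)$. ∎

## B Proofs

**Proof of Theorem 1.** For $\alpha\in[0,1]$, let $t(\alpha)=P_+(U\le\alpha)$. By Lemma A1, $R_\alpha$ attains the pair $(\alpha,t(\alpha))$.

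*Positive levels and concavity.* Let $\alpha>0$ and $c=c(\alpha)$. Then $c<1$, since otherwise $R_\alpha$ would lie in the $P_-$-null set $\{\eta=1\}$. By (1), every measurable $R$ satisfies

$$p^+(1-c)P_+(R)-p^-c\,P_-(R)=\int_R(\eta-c)\,d\mathbb P_X\le\mathbb E(\eta(X)-c)_+. \tag{B1}$$

By Lemma A1, equality holds for $R=R_\alpha$. Solving this equality for $t(\alpha)$ gives the expression in (3). Subtracting it from (B1) gives

$$P_+(R)\le t(\alpha)+k(\alpha)\bigl(P_-(R)-\alpha\bigr),\qquad k(\alpha)=\frac{p^-c(\alpha)}{p^+(1-c(\alpha))}. \tag{B2}$$

Taking $R=R_\beta$ for $\beta\in[0,1]$ shows that the graph of $t$ lies below a line through $(\alpha,t(\alpha))$. This holds for every $\alpha\in(0,1)$, so $t$ is concave on $[0,1]$.

*Level zero and continuity.* By (1),

$$P_-(R)=0\ \Rightarrow\ R\subseteq\{\eta=1\}\text{ up to a }\mathbb P_X\text{-null set}. \tag{B3}$$

Also, if $\eta(x)=1$, then $U(x)\le P_-(\eta=1)=0$. Hence $t(0)=P_+(\eta=1)=s(0)$, and no classifier with FPR zero has a larger TPR. Thus $t=s$ on $[0,\bar\alpha]$.

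For $\alpha>0$, the set $\{U=\alpha\}$ is $P_-$-null and disjoint from $\{\eta=1\}$, so it is $P_+$-null by (B3). The distribution function $t$ therefore has no jump in $(0,1]$. Being right-continuous, it is continuous on $[0,1]$.

*Strict increase.* By (A1) with $c=0$,

$$\{U<\bar\alpha\}\subseteq\{\eta>0\}\subseteq\{U\le\bar\alpha\}.$$

The second inclusion gives $t(\bar\alpha)=1$. For $0\le\alpha<\beta\le\bar\alpha$, the set $\{\alpha<U<\beta\}$ has $P_-$-measure $\beta-\alpha>0$, and $\eta>0$ on it by the first inclusion. By (1) it has positive $P_+$-measure, so $t(\alpha)<t(\beta)$.

*The frontier.* Every attainable pair $(u,v)$ satisfies $v\le t(u)$. For $u>0$ this is (B2) with $\alpha=u$, and for $u=0$ it was shown above. So $(u,v)$ equals or is dominated by the attainable pair $(\alpha,t(\alpha))$ with $\alpha=\min(u,\bar\alpha)$. Hence $\gamma(\mathcal H_a)$ lies in the graph of $s$.

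Conversely, let $\alpha\le\bar\alpha$, and let $(u,v)$ be attainable with $u\le\alpha$ and $v\ge t(\alpha)$. Then $t(\alpha)\le v\le t(u)$, and strict increase forces $(u,v)=(\alpha,t(\alpha))$. So no point of the graph is dominated. ∎

**Proof of Theorem 2.** Every feasible $R$ has $P_+(R)\le t(P_-(R))\le t(\alpha)$, so $R_\alpha$ is a solution. The case $\alpha=0$ follows from (B3), because $P_+=\mathbb P_X/p^+$ on $\{\eta=1\}$.

Let $\alpha>0$ and $c=c(\alpha)$. Equality holds in (B1) exactly when, up to a $\mathbb P_X$-null set, $R=\{\eta>c\}\cup\mathcal N$ with $\mathcal N\subseteq\{\eta=c\}$. For such a set,

$$p^-P_-(R)=p^-G(c)+(1-c)\,\mathbb P_X(\mathcal N).$$

So (5) says that $P_-(R)\le\alpha$, and equality in (5) says that $P_-(R)=\alpha$.

If $\alpha\le\bar\alpha$, Theorem 1 shows that the solutions are the sets with pair $(\alpha,s(\alpha))$. These are the sets with $P_-(R)=\alpha$ and equality in (B1).

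If $\alpha>\bar\alpha$, then $c=0$ and $t(\alpha)=1$, and equality in (B1) says that $P_+(R)=1$. The solutions are thus the feasible sets with equality in (B1). They contain $\{\eta>0\}$ up to a null set, so their pairs lie in $[\bar\alpha,\alpha]\times\{1\}$. Since $(\bar\alpha,1)\in\gamma(\mathcal H_a)$, both inclusions follow. ∎

**Proof of Theorem 3.** Let $w\in W$. By (A1), $\{\eta>w\}\subseteq R_{G(w)}$, and both sets have $P_-$-measure $G(w)\le\bar\alpha$. The smaller set contains $\{\eta=1\}$ up to a $\mathbb P_X$-null set, since either $w<1$ or $1\in W$. By (B3), their difference is $\mathbb P_X$-null. Thus $\{\eta>w\}$ has the pair $(G(w),s(G(w)))$, and it remains to determine $G(W)$.

With the convention $c(0-)=1$, we claim that for $w\in W$ and $\alpha\in[0,\bar\alpha]$,

$$G(w)=\alpha\iff c(\alpha)\le w\le c(\alpha-).$$

If $G(w)=\alpha$, the definition of $c$ and the monotonicity of $G$ give $c(\alpha)\le w$, and $w\le c(\beta)$ for $0\le\beta<\alpha$. Conversely, suppose that $c(\alpha)\le w\le c(\alpha-)$. Lemma A1 gives $\{\eta>w\}\subseteq R_\alpha$, and $R_\beta\subseteq\{\eta\ge w\}$ for $0\le\beta<\alpha$. Taking $P_-$-measures and using $w\in W$ yields $G(w)=\alpha$.

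Since $[0,1]\setminus W$ is countable, $\alpha\in G(W)$ if and only if $c(\alpha)<c(\alpha-)$ or $c(\alpha)\in W$. As $c(\bar\alpha)=0$, this gives (b) and (c).

For (a), we show that $s$ fails to be differentiable at $\alpha\in(0,\bar\alpha)$ exactly when $c(\alpha)<c(\alpha-)$. For $0<a<b\le\bar\alpha$, (B2) gives

$$k(b)(b-a)\le s(b)-s(a)\le k(a)(b-a).$$

Summing over partitions, $s(b)-s(a)$ lies between the lower and upper Riemann sums of the monotone function $k$, so it equals $\int_a^bk$. The one-sided derivatives of $s$ at $\alpha$ are therefore $k(\alpha-)$ and $k(\alpha+)$. They differ exactly when $c(\alpha+)<c(\alpha-)$.

Finally, for $\beta>\alpha$, Lemma A1 gives $G(c(\alpha+))\le G(c(\beta))\le\beta$. Hence $G(c(\alpha+))\le\alpha$, and so $c(\alpha+)=c(\alpha)$. ∎

**Proof of Theorem 4.** Here $W=[0,1]$, so by Theorem 3 the sets $\{\eta>w\}$, $w\in[0,1]$, generate exactly $\gamma(\mathcal H_a)$. For each $\delta$, the set $\{z\in[0,1]:M(z)>\delta\}$ is $(w,1]$ or $[w,1]$ for some $w\in[0,1]$. Thus $\{f>\delta\}=\{\eta>w\}$ up to a $\mathbb P_X$-null set. Every $w$ arises in this way, by taking $\delta=M(w)$. ∎
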